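# How Short Can the Control Function Be? Bias Bounds for Quasi Maximum-Likelihood Estimation of Dynamic Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levels quasi maximum-likelihood (QML) estimation of a dynamic panel data model uses a control function containing the initial observations and all $KT$ values of the $K$ regressors. This paper examines how far that function can be shortened when the controls are chosen in advance and neither the initial conditions nor the distribution of the regressors is restricted. With linear controls, consistency requires all $KT$. Approximate consistency can require far fewer. Suppose there is one lag, its coefficient lies in $[0,1]$, and the idiosyncratic errors are uncorrelated and unconditionally homoskedastic. For $e^{-T}\le\varepsilon\le1/T$, the smallest number of linear controls per regressor that keeps the asymptotic bias of that coefficient within $\varepsilon$ is

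$$\frac{2}{\pi^2}\,\ln\frac{1}{T\varepsilon}\;\ln\frac{T}{\ln(1/\varepsilon)}+O\!\left(\ln\frac1\varepsilon\right).$$

This logarithmic count fails under time-series heteroskedasticity and with a second lag. The lower bounds for linear controls hold even in Gaussian random-effects models.

## 1 Introduction

There are two standard ways to allow for correlation between an individual effect and time-varying regressors. Chamberlain (1982) projected the effect on the whole history of the regressors, whereas Mundlak (1978) used only their time averages. With $K$ regressors and $T$ periods, the first approach adds $KT$ coefficients and the second adds $K$. In a static model with homoskedastic error components, both deliver the within estimator.

Phillips (2010, 2017) took the first approach to quasi maximum-likelihood (QML) estimation of a dynamic model. Phillips (2017) gave conditions for consistency and asymptotic normality that allow arbitrary initial conditions, $p$ lags, and time-series heteroskedasticity. He also pointed out that the regressors cannot in general be left out of the control function, even when they are uncorrelated with the individual effect. His argument leaves open whether a short list of summaries would do.

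Short lists have been recommended. Hsiao and Zhou (2018) showed that a properly specified QML estimator of the Mundlak–Chamberlain type is asymptotically unbiased whether $T$ is fixed or growing, and their simulations favored time averages. On the other hand, Rabe-Hesketh and Skrondal (2013) found by simulation that a version of Wooldridge's (2005) dynamic binary-response estimator based on time averages can be badly biased. One of their remedies was to add the initial-period regressors. These papers compare particular control functions. To my knowledge, there is no earlier bound covering all control functions of a given length, and no short control function with a bias guarantee that is uniform over initial conditions and regressor distributions.

This paper provides both. It first shows that the control function in Phillips (2017) cannot lose a single linear control without losing consistency for some distribution.

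The main result concerns approximate consistency. For the homoskedastic first-order model with a coefficient in $[0,1]$, the paper determines the number of linear controls needed for a given bias tolerance, including the leading constant. When the tolerance is $(NT)^{-1/2}$ and $N=T^{\kappa}$ with $\kappa>1$, the number per regressor is asymptotic to $(\kappa-1)(\ln T)^2/\pi^2$. The guarantee applies to the global maximizer, and it includes the unit root. These points need proof, because the likelihood can be bimodal (Bun et al. 2017) and its information matrix can be singular at the unit root (Kruiniger 2013). A slightly weaker lower bound covers nonlinear controls.

Finally, the paper shows that a logarithmic number of controls is not enough in the more general models of Phillips (2017). At the same tolerance, time-series heteroskedasticity requires at least $T-1-o(1)$ linear controls per regressor, and a second lag requires at least a power of $T$.

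The constant $2/\pi^2$ has its origin in Zolotarev's problem in rational approximation. Beckermann and Townsend (2017) used that problem to bound the numerical rank of Hilbert and Vandermonde matrices. Geometrically spaced nodes like those used here go back to Newman (1964), and two of the dimension arguments below are standard in the theory of widths (Pinkus 1985). The contribution of this paper is to connect the bias of QML to this approximation problem, from above and from below, uniformly in $T$.

## 2 QML with a Shortened Control Function

The model is

$$y_i=Y_i\delta_0+X_i\beta_0+\iota c_i+v_i\qquad(i=1,\ldots,N).$$

Here $y_i=(y_{i1},\ldots,y_{iT})'$, the columns of $Y_i$ are the lags $y_{i,-1},\ldots,y_{i,-p}$, $X_i$ is $T\times K$, and $\iota$ is a vector of ones. Let $y_i^o$ contain the $p$ initial observations, and set $z_i=(\mathrm{vec}(X_i)',y_i^{o\prime})'$. Throughout, $K\ge1$ and $T\ge p+2$. The following conditions are used.

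**C1:** The vectors $(z_i',c_i,v_i')'$ are independent and identically distributed with finite second moments, and $Var(z_i)$ is positive definite.

**C2:** The vector $v_i$ has mean zero, is uncorrelated with $z_i$ and $c_i$, and has a positive definite diagonal variance-covariance matrix $\Sigma_0$.

**C3:** $\Sigma_0=\sigma_0^2I$.

A *design* is a choice of $(\delta_0,\beta_0)$ and of a distribution satisfying C1 and C2. It is a *Gaussian random-effects design* if $(z_i,c_i,v_i)$ is jointly normal, $c_i$ is independent of $X_i$, and $\beta_0\ne0$. Condition C3 allows conditional heteroskedasticity. The subscript $i$ is dropped from now on.

A set of $M$ *linear controls* is an $M$-dimensional subspace $\mathcal S$ of $\mathbb R^{T\times K}$. With $S_1,\ldots,S_M$ a basis and $\langle S,X\rangle=\mathrm{tr}(S'X)$, set

$$f=\left(1,y^{o\prime},\langle S_1,X\rangle,\ldots,\langle S_M,X\rangle\right)',\qquad u(\gamma)=y-Y\delta-X\beta-\iota f'\theta,$$

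where $\gamma=(\delta',\beta',\theta')'$. The intercept and the initial observations are always included and are not counted. The estimator in Phillips (2017) has $M=KT$.

The QML estimator minimizes the sample analog of

$$J(\gamma,\Omega)=\ln|\Omega|+E\left[u(\gamma)'\Omega^{-1}u(\gamma)\right]$$

over all $\gamma$ and all positive definite $\Omega=\sigma_a^2\iota\iota'+\mathrm{diag}(\sigma_1^2,\ldots,\sigma_T^2)$ with non-negative variance components. Call this *heteroskedastic QML*. *Homoskedastic QML* adds the restriction $\sigma_1^2=\cdots=\sigma_T^2$ and is considered only under C3. A global minimizer of $J$ is a *pseudo-true value*.

**Lemma 1.** For either estimator, the set of pseudo-true values is nonempty and compact. Almost surely, the estimator exists for all large $N$ and its distance from this set tends to zero ($N\to\infty$, $T$ fixed).

**Proof.** See Appendix A.

Accordingly, the *bias* is said to be at most, or at least, $\varepsilon$ if $\|\delta-\delta_0\|_1$ is at most, or at least, $\varepsilon$ at every pseudo-true value.

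To see where bias comes from, let $L$ be the $T\times T$ lag matrix, and set

$$A(\delta)=I-\sum_j\delta_jL^j,\qquad B_j=L^jA(\delta_0)^{-1}.$$

Then $y_{-j}=A_jy^o+B_j(X\beta_0+\iota c+v)$ for a nonrandom matrix $A_j$. When $p=1$, write $B$ for $B_1$. Also set

$$d=\delta_0-\delta,\qquad b=\beta_0-\beta,\qquad D=\sum_jd_jB_j,\qquad C=I+D.$$

The matrix $D$ is strictly lower triangular, so $|C|=1$. Let $a$ and $\widetilde X$ be the residuals from the linear projections of $c$ and $X$ on $f$. The residual from projecting $u(\gamma)$ on $f$ is

$$\widetilde u=C(v+\iota a)+D\widetilde X\beta_0+\widetilde Xb.\tag{1}$$

Replacing $u(\gamma)$ by $\widetilde u$ cannot increase $J$. Moreover, minimizing over all positive definite $\Omega$ gives

$$J(\gamma,\Omega)\ge T+\ln\left|E\left[u(\gamma)u(\gamma)'\right]\right|.\tag{2}$$

The *reference point* has $\delta=\delta_0$, $\beta=\beta_0$, $f'\theta=c-a$, and $\Omega=\Omega^\circ=\Sigma_0+E(a^2)\iota\iota'$. Set $\omega=\Sigma_0^{-1}\iota$ and $\alpha=E(a^2)\iota'\omega$. At the reference point, the error is $u^\circ=v+\iota a$ and the criterion is

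$$J^\circ=T+\ln|\Sigma_0|+\ln(1+\alpha).\tag{3}$$

Because $\mathrm{tr}(B_j)=0$ and $(\Omega^\circ)^{-1}\iota=\omega/(1+\alpha)$,

$$E\left[y_{-j}'(\Omega^\circ)^{-1}u^\circ\right]=\frac{\omega'B_jE(aX)\beta_0}{1+\alpha},\qquad E\left[X'(\Omega^\circ)^{-1}u^\circ\right]=\frac{E(aX)'\omega}{1+\alpha}.\tag{4}$$

The full control function makes $E(aX)$ zero, and (4) then gives the moment conditions of Phillips (2017). A shortened one ensures only that $E(aX)\perp\mathcal S$.

**Theorem 1.** Either QML estimator is consistent for $(\delta_0,\beta_0)$ in all of its designs with $\beta_0\ne0$ if and only if $M=KT$. If $M<KT$, it is inconsistent in a Gaussian random-effects design that satisfies C3 and has $\delta_0=(r,0,\ldots,0)'$ with $0\le r\le1/2$.

**Proof.** See Appendix B.

## 3 The Homoskedastic First-Order Model

Let $p=1$. Define $M^*(\varepsilon)$ as the smallest dimension of a subspace $\mathcal S$ for which homoskedastic QML has bias at most $\varepsilon$ in every design satisfying C3 and $0\le\delta_0\le1$. No bound is placed on $\beta_0$ or on the variances of $c$, $X$, and $y^o$.

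For a stable model, the bias of the within estimator is of order $1/T$ (Nickell 1981), so the tolerances of interest are smaller than that. Set

$$\lambda=\ln\frac1{T\varepsilon},\qquad\Lambda=\ln\frac1\varepsilon,\qquad W=\ln\frac T\Lambda.$$

**Theorem 2.** There is an absolute constant $C_0$ such that, for all $K\ge1$, $T\ge3$, and $e^{-T}\le\varepsilon\le1/T$,

$$\frac2{\pi^2}(\lambda-11)W-1\;\le\;\frac{M^*(\varepsilon)}K\;\le\;\frac2{\pi^2}\lambda W+C_0\Lambda.$$

The lower bound remains true if only Gaussian random-effects designs with $0\le\delta_0<1$ are admitted.

**Proof.** See Appendices C and D.

Since $W\le\ln T\le\Lambda$, the two bounds differ by $O(\Lambda)$, which gives the formula in the abstract. Their ratio tends to one whenever $T\varepsilon\to0$ and $\ln(1/\varepsilon)=o(T)$.

Theorem 2 also identifies the point at which QML begins to improve on the order of the within estimator's bias. As $T\to\infty$, a worst-case bias of $o(1/T)$ is attainable if and only if $M/(K\ln T)\to\infty$. In particular, no fixed number of averages attains it.

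The controls that attain the upper bound are explicit, and they are the same for each regressor. The leading term counts the discounted sums

$$\sum_{t=1}^Tr_j^{\,T-t}x_{tk},\qquad r_j=\tanh(jh/2),\qquad h=\frac{\pi^2}{2(\lambda+8)},\qquad j=0,\ldots,\lceil W/h\rceil,$$

where $x_{tk}$ is the $(t,k)$th element of $X$. These sums discount backward from the last period. The reason is that the $t$th element of $B'\iota$, the vector that enters (4), is $(1-\delta_0^{T-t})/(1-\delta_0)$. The remaining $O(\Lambda)$ controls per regressor are described in Appendix D.

Those remaining controls include the time averages. Hence, with $P=\iota\iota'/T$ and $Q=I-P$, the first-order condition for $\beta$ gives

$$\beta-\beta_0=(\delta_0-\delta)\,[E(X'QX)]^{-1}E(X'Qy_{-1}).$$

The bias in the slope coefficients is therefore proportional to the bias in $\delta$.

One might hope to do much better with nonlinear controls, or with controls tailored to the distribution of the regressors. The next result limits the gain, even when the regressors are known to be white noise.

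**Theorem 3.** Let $p=1$ and $e^{-T}\le\varepsilon\le T^{-3/2}$. Replace the linear controls by any $M$ functions of $z$ that are square integrable when $z\sim\mathcal N(0,I)$. If

$$\frac MK<\frac2{\pi^2}\left(\lambda-\tfrac12\ln T-11\right)W-1,$$

then homoskedastic QML has bias greater than $\varepsilon$ in a jointly normal design that satisfies C3, $z\sim\mathcal N(0,I)$, and $0\le\delta_0<1$.

**Proof.** See Appendix C.

In Theorem 3 the individual effect is correlated with the regressors. Its leading term agrees with that of Theorem 2 when $\Lambda/\ln T\to\infty$.

## 4 Heteroskedastic Errors and Additional Lags

Theorem 2 exploits the fact that the vectors $B'\omega$ lie on a single curve, which is close to a low-dimensional subspace. Unknown period-specific variances remove this feature, and so do complex autoregressive roots.

**Theorem 4.** Let $p=1$, $0\le\delta_0\le1-1/T$, and $M<K(T-1)$. For any $M$ linear controls, there is a Gaussian random-effects design with this $\delta_0$, and with all idiosyncratic variances in $[1,2]$, in which heteroskedastic QML has bias at least

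$$\frac{\sqrt{(1-\delta_0)(T-1-M/K)}}{560\,T}.$$

**Theorem 5.** Let $p\ge2$, and let $m$ be an integer with $1\le m\le T/8$. For any $M\le Km$ linear controls, there is a Gaussian random-effects design, satisfying C3 and having a stable lag polynomial, in which homoskedastic QML has bias at least $1/(20000\,mT)$.

**Proof.** For proofs of Theorems 4 and 5, see Appendix E.

In both theorems the variance-covariance structure is correctly specified. By Theorem 1, the full control function gives a consistent estimator in the same designs. The bias is thus due entirely to shortening.

Theorem 4 implies that keeping half of the controls, however they are chosen, leaves a worst-case bias of order at least $T^{-1/2}$. This is of larger order than the bias of the within estimator. Table 1 compares the three cases at the tolerance $(NT)^{-1/2}$, the usual order of the standard error.

**Table 1:** Linear controls per regressor needed for worst-case bias at most $(NT)^{-1/2}$, with $N=T^\kappa$, $\kappa>1$ fixed, and $T\to\infty$.

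| Model | Number of controls |
|---|---|
| One lag, $0\le\delta_0\le1$, homoskedastic | $(1+o(1))(\kappa-1)(\ln T)^2/\pi^2$, necessary and sufficient |
| Two or more lags, stable, homoskedastic | at least a constant times $\min\{T,\,T^{(\kappa-1)/2}\}$ |
| One lag, period-specific variances in $[1,2]$ | at least $T-1-o(1)$ |

## 5 Conclusions

This paper showed that consistency of levels QML under unrestricted initial conditions requires every one of the $KT$ linear controls. For the homoskedastic first-order model with a coefficient in $[0,1]$, it determined to leading order how many are needed when a small bias is tolerated. It also showed that a comparable reduction is impossible with period-specific variances or a second lag.

The results have limits. They describe large-$N$ probability limits for each $T$, not joint limit distributions. The lower bounds concern least favorable designs and controls chosen in advance, so they do not cover other estimators or controls built from preliminary parameter estimates. No matching upper bounds are claimed for Theorems 4 and 5. Finally, apart from $2/\pi^2$, the constants are far from optimal, and Theorem 2 should not be read as a numerical recommendation for short panels.

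## Appendix A: Lemma 1 Proof

The argument also covers the controls of Theorem 3, once redundant ones are deleted, when $v$ is independent of $z$. In all appendices, $\mathbf e_t$ denotes a unit coordinate vector, $\|\cdot\|$ the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

Let $w$ list a basis for the span of the elements of $f$ and $z$, followed by $y$. By C1 and C2, $E(ww')$ is positive definite. We can write $u(\gamma)=\Gamma w$, where the last $T$ columns of $\Gamma$ form $A(\delta)$. The map $\gamma\mapsto\Gamma$ is affine and one-to-one: $A(\delta)$ determines $\delta$, differences between periods then determine $\beta$, and what remains determines $\theta$. Also, $\Gamma\Gamma'\ge A(\delta)A(\delta)'$, so $|\Gamma\Gamma'|\ge1$.

Fix $k_0>0$ and a real $k_1$, and consider the admissible parameters satisfying

$$\ln|\Omega|+k_0\,\mathrm{tr}(\Omega^{-1}\Gamma\Gamma')\le k_1.\tag{5}$$

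The left-hand side equals $\ln|k_0\Gamma\Gamma'|+\sum_t(\mu_t-\ln\mu_t)$, where the $\mu_t$ are the eigenvalues of $k_0\Omega^{-1}\Gamma\Gamma'$. Hence the $\mu_t$ are bounded on this set, and $\Omega\ge k_2\Gamma\Gamma'\ge k_2A(\delta)A(\delta)'$ for some $k_2>0$.

Because $A(\delta)'$ is unit upper triangular, $\|A(\delta)'x\|\ge1$ for $x=\mathbf e_t$ and for $x=\mathbf e_s-\mathbf e_t$ with $s\ne t$. Thus any two of the $T+1$ variance components sum to at least $k_2$, and at most one is below $k_2/2$. Any $T$ of the vectors $\iota,\mathbf e_1,\ldots,\mathbf e_T$ form a basis, so the smallest eigenvalue of $\Omega$ is bounded away from zero. Since $|\Omega|\le e^{k_1}$, the matrix $\Omega$ is bounded, and therefore so are $\Gamma$ and $\gamma$. The set (5) is thus compact.

By the strong law of large numbers, the sample second-moment matrix of $w$ converges almost surely to $E(ww')$. For all large $N$, both matrices exceed some $k_0I$, and both criteria are below some $k_1$ at the reference point. Both minimizations can then be confined to the set (5), on which the sample criterion converges uniformly to the continuous function $J$. The lemma follows. ∎

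## Appendix B: Theorem 1 Proof

The following lemma turns a nonzero expected score into a bound on the location of the global minimizer. It is used for all of the lower bounds.

Write $A(\delta_0)^{-1}=\sum_{t=0}^{T-1}\psi_tL^t$. Suppose $\ell\le T$ is an upper bound for both $\sum_t|\psi_t|$ and $\sum_t\psi_t^2$. Then $\|B_j\|\le\ell$ and $\|B_j\|_F^2\le T\ell$. For $p=1$ and $0\le\delta_0\le1-1/T$, take $\ell=1/(1-\delta_0)$.

**Lemma B.1.** Let $\Sigma_0$ have diagonal elements in $[1,2]$, and suppose the estimator admits $\Omega=\Sigma_0+\iota\iota'/T$. Let $\Xi\perp\mathcal S$, let $\chi=\Xi\mathbf e_k$ be one of its columns, and suppose $m_\chi=\max_j|\omega'B_j\chi|>0$.

(a) There is a Gaussian random-effects design, with these $\delta_0$ and $\Sigma_0$, in which the bias is at least $m_\chi/(140\,T\sqrt\ell\,\|B_1\chi\|)$.

(b) In the setting of Theorem 3, let $\mathcal S$ be the span of the matrices $E[f_r(z)X]$, where $f_1,\ldots,f_M$ are the controls. Suppose $\Sigma_0=I$, $\|\Xi\|_F=1$, and $\iota'\Xi=0$. Then there is a jointly normal design with $z\sim\mathcal N(0,I)$ in which the bias is at least $m_\chi/(140\,T^{3/2}\ell)$.

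**Proof.** In both cases take $\beta_0=\mathbf e_k$, and let $v\sim\mathcal N(0,\Sigma_0)$ be independent of $(z,c)$.

For (a), rescale $\Xi$ so that $\|B_1\chi\|^2=T\ell$. Let $g,g_1,\ldots,g_p$ and the elements of a $T\times K$ matrix $Z$ be independent standard normal variates. Set

$$c=\frac{g+g_1}{\sqrt T},\qquad X=(g-g_1)\Xi+\mathrm{diag}(1,\ldots,1,s)Z,\qquad y^o=\eta(g_1,\ldots,g_p)',$$

with $s,\eta>0$ to be chosen. Then $Var(z)$ is positive definite and $c$ is independent of $X$. The controls $\langle S_r,X\rangle$ depend only on $Z$, because $\Xi\perp\mathcal S$.

We have $B_j\mathbf e_T=0$ and $\|B_j\chi\|\le\|B_1\chi\|$. The independent terms $B_jX\beta_0$, $B_j\iota c$, and $B_jv$ therefore have expected squared norms at most $3T\ell$, $2T\ell$, and $2T\ell$. Choose $\eta$ small enough that

$$E\|y_{-j}\|^2\le8T\ell\qquad(j=1,\ldots,p).\tag{6}$$

For (b), take $z\sim\mathcal N(0,I)$, $g=\langle\Xi,X\rangle$, and $c=g/\sqrt T$. Then $E\|y_{-1}\|^2\le\ell+2T\ell+2\ell^2+T\ell$, so (6) holds again.

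In both designs $g$ is standard normal, $E(gf)=0$, $a=g/\sqrt T$, $E(gX)=\Xi$, and $\alpha\le1$. Set $\varrho=m_\chi/[\sqrt T(1+\alpha)]$, and note that $\varrho^2\le T\ell$. Both claims follow once it is shown that every pseudo-true value satisfies

$$\|d\|_1\ge\varrho/(70T\ell).\tag{7}$$

Start at the reference point and change only the $\delta_j$ for which $m_\chi$ is attained. The criterion is quadratic in $\delta_j$. By (4), (6), and $\Omega^\circ\ge I$, it can be lowered by at least $\varrho^2/(8T\ell)$. Hence, at a pseudo-true value,

$$\exp(J-J^\circ)\le1-\varrho^2/(16T\ell).\tag{8}$$

If $\ell\|d\|_1>1$, then (7) is immediate. Suppose otherwise, so that $\|D\|\le\ell\|d\|_1\le1$ and $\|C\|\le2$. Let $w=u(\gamma)-Cv$, which is independent of $v$, and write $\|x\|_*^2=x'\Sigma_0^{-1}x\ge\|x\|^2/2$. From (2), (3), and the inequality $|I+V|\ge1+\mathrm{tr}(V)$ for positive semidefinite $V$,

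$$\exp(J-J^\circ)\ge\frac{1+E\|C^{-1}w\|_*^2}{1+\alpha}.\tag{9}$$

Now $E(gC^{-1}w)=\iota/\sqrt T+q$, where $q=C^{-1}(D\chi+\Xi b)=D\chi+\Xi b-Dq$. Using $\|\omega\|\le\sqrt T$,

$$\begin{aligned}\|\iota/\sqrt T+q\|_*^2&=\alpha+\frac{2}{\sqrt T}\,\omega'(D\chi+\Xi b-Dq)+\|q\|_*^2\\&\ge\alpha-2(1+\alpha)\varrho\|d\|_1-\frac{2|\omega'\Xi b|}{\sqrt T}-2\ell^2\|d\|_1^2.\end{aligned}$$

In (b), $\omega'\Xi=0$. In (a), $E(Z_{Tl}w)$ equals $sb_l\mathbf e_T$ plus a multiple of $\iota$, so $\|E(Z_{Tl}C^{-1}w)\|_*^2\ge s^2b_l^2/16$. Moreover,

$$s^2\|b\|^2/16-2\|\Xi\|\|b\|\ge-16\|\Xi\|^2/s^2.$$

Choose $s$ so that $16\|\Xi\|^2/s^2\le\varrho^2/(32T\ell)$. Apply Bessel's inequality in (9), using $g,Z_{T1},\ldots,Z_{TK}$ in case (a) and $g$ alone in case (b). In either case,

$$\exp(J-J^\circ)\ge1-2\varrho\|d\|_1-2\ell^2\|d\|_1^2-\varrho^2/(32T\ell).$$

Together with (8) and $\ell\le T$, this shows that $x=T\ell\|d\|_1/\varrho$ satisfies $2x+2x^2\ge1/32$. Therefore $x\ge1/70$, which is (7). ∎

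**Proof of Theorem 1.** Suppose $M=KT$ and $\beta_0\ne0$. Then $\widetilde X=0$. With $\bar u$ the projection of $u(\gamma)$ on $f$, we have $E[u(\gamma)u(\gamma)']=C\Omega^\circ C'+E(\bar u\bar u')$. By (2), $J\le J^\circ$ requires $\bar u=0$.

Setting the coefficients of the $k$th column of $X$ in $\bar u$ to zero shows that the range of $\beta_{0k}D+b_kI$ lies in the span of $\iota$ and $D\iota$. That matrix has rank $T\ge3$ unless $b_k=0$, so $b=0$. Now choose $k$ with $\beta_{0k}\neq0$. Since the first row of $D$ is zero, the range of $D$ lies in the span of $D\iota$. But $D$ has rank at least $T-p\ge2$ if $d\ne0$. Hence $d=0$, and Lemma 1 gives consistency.

Suppose $M<KT$. Take $\Sigma_0=I$ and a matrix $\Xi\perp\mathcal S$ with a nonzero column $\chi$. If $\chi$ is not a multiple of $\mathbf e_T$, then $\iota'B_1\chi$ is a nonzero polynomial in $r$ when $\delta_0=(r,0,\ldots,0)'$. Choose $r\in[0,1/2]$ that is not a root, and apply Lemma B.1(a) with $\ell=2$.

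If $\chi$ is a multiple of $\mathbf e_T$, use the design in (a) with $\delta_0=0$ and without rescaling. The second expression in (4) is nonzero, so $\min J<J^\circ$. On the other hand, (1) and (2) give $J\ge J^\circ$ whenever $d=0$ and $b=0$. In both cases, Lemma 1 gives inconsistency. ∎

## Appendix C: Proof of the Lower Bounds in Theorems 2 and 3

**Lemma C.1.** Suppose the Gram matrix of $w_1,\ldots,w_n\in\mathbb R^T$ has smallest eigenvalue at least $\nu>0$, and let $\mathcal S$ have dimension $M<Kn$. Then there are an index $j$, a matrix $\Xi\perp\mathcal S$ with $\|\Xi\|_F=1$, and a column $\chi$ of $\Xi$ such that $(w_j'\chi)^2\ge[1-M/(Kn)]\nu$.

**Proof.** Regard the $Kn$ matrices $w_j\mathbf e_k'$ as vectors, and let $\Pi_1$ and $\Pi_2$ be the orthogonal projections on their span and on $\mathcal S^\perp$. The sum of their outer products is at least $\nu\Pi_1$. Their squared distances from $\mathcal S$ therefore sum to at least $\nu\,\mathrm{tr}(\Pi_1\Pi_2)\ge\nu(Kn-M)$. Take the farthest one, and let $\Xi$ be its normalized projection on $\mathcal S^\perp$. ∎

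**Lemma C.2.** Let $p=1$, $\ln T\le\Lambda\le T$, and $\mu\le\Lambda$. Suppose $\dim(\mathcal S)/K<(2/\pi^2)(\mu-5)W-1$. Then there are a $\delta_0\in[0,1-1/T]$ and a matrix $\Xi\perp\mathcal S$, with $\|\Xi\|_F=1$ and $\iota'\Xi=0$, one of whose columns satisfies

$$|\iota'B\chi|\ge e^{-\mu}\ell^{3/2}/\sqrt2,\qquad\ell=1/(1-\delta_0).$$

**Proof.** The hypothesis implies $\mu>5$ and $W>0$. Set $h=\pi^2/(2\mu)$ and $n=\lfloor W/h\rfloor+1$. Then $\dim(\mathcal S)/K+1<W/h-W$. Consequently, $n\le2W/h$ and $n-\dim(\mathcal S)/K-1\ge W$.

For $j=0,\ldots,n-1$, let $r_j=\tanh(jh/2)=(1-e^{-jh})/(1+e^{-jh})$. Since $e^{-jh}\ge\Lambda/T$, we have $r_j\le1-1/T$ and $r_j\le e^{-2\Lambda/T}$.

The infinite sequences $\sqrt{1-r_j^2}\,(1,r_j,r_j^2,\ldots)$ have inner products $\mathrm{sech}((i-j)h/2)$. The Fourier transform of $\mathrm{sech}(x/2)$ at frequency $y$ is $2\pi\,\mathrm{sech}(\pi y)$. By Poisson summation, the symbol of this Toeplitz matrix is

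$$\frac{2\pi}h\sum_{l\in\mathbb Z}\mathrm{sech}\frac{\pi(\vartheta+2\pi l)}h\;\ge\;\frac{2\pi}h\,e^{-2\mu}\qquad(|\vartheta|\le\pi).$$

Its eigenvalues obey the same lower bound.

Let $w_j$ have $t$th element $\sqrt{1-r_j^2}\,r_j^{T-t}$. Truncating the sequences to $T$ terms subtracts from their Gram matrix a positive semidefinite matrix with trace $\sum_jr_j^{2T}\le ne^{-4\Lambda}$. The Gram matrix of the $w_j$ thus has smallest eigenvalue at least $\nu=(2\pi/h)e^{-2\mu}-ne^{-4\Lambda}$. Because $W\le\Lambda$ and $\mu\le\Lambda$,

$$(W/n)\,\nu\ge\pi e^{-2\mu}-We^{-4\Lambda}\ge e^{-2\mu}.$$

Apply Lemma C.1 to the span of $\mathcal S$ and the $K$ matrices $\iota\mathbf e_k'$. This gives $\iota'\Xi=0$ and $|w_j'\chi|\ge e^{-\mu}$ for some $j$. Take $\delta_0=r_j$. Then $\iota'B\chi=-\ell\sum_t\delta_0^{T-t}\chi_t$, and $1-\delta_0^2\le2/\ell$ completes the proof. ∎

**Proof of the lower bound in Theorem 2.** Suppose $M/K$ is below the stated bound. Apply Lemma C.2 with $\mu=\lambda-6$, and then Lemma B.1(a) with $\Sigma_0=I$. Since $\|B\chi\|\le\ell$, the bias is at least

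$$\frac{e^{-\mu}}{140\sqrt2\,T}=\frac{e^6\varepsilon}{140\sqrt2}>\varepsilon.\qquad∎$$

**Proof of Theorem 3.** The subspace in Lemma B.1(b) has dimension at most $M$. Apply Lemma C.2 with $\mu=\lambda-\frac12\ln T-6$, and then Lemma B.1(b). The bias is at least $e^{-\mu}\sqrt\ell/(140\sqrt2\,T^{3/2})>\varepsilon$. ∎

## Appendix D: Proof of the Upper Bound in Theorem 2

Identify $x\in\mathbb R^T$ with the polynomial $x(\zeta)=\sum_tx_t\zeta^{T-t}$. Set

$$h=\frac{\pi^2}{2(\lambda+8)},\qquad n=\lceil W/h\rceil,\qquad r_j=\tanh(jh/2),\qquad q=\lceil16000\Lambda\rceil.$$

Form a list consisting of $r_0,\ldots,r_n$ and $\lceil1/h\rceil$ further copies of each of $r_0$ and $r_n$. Let $\mathcal B(\zeta)$ be the product of $(\zeta-r)/(1-r\zeta)$ over this list. Let $\mathcal P_j$ be the space of vectors whose $t$th element is a polynomial in $t$ of degree at most $j$.

Define $\mathcal K$ as the space of $x\in\mathbb R^T$ such that

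1. $x(\zeta)$ vanishes on the list, with multiplicities;
2. $x\perp\mathcal P_{2q}$; and
3. $x_1=x_2=0$.

Let $\mathcal S$ consist of the matrices whose columns lie in $\mathcal K^\perp$. Counting restrictions and using $W,\lambda\le\Lambda$ gives

$$\dim(\mathcal S)/K\le n+2\lceil1/h\rceil+2q+4\le(2/\pi^2)\lambda W+C_0\Lambda.$$

It remains to show that $|d|\le\varepsilon$ at every pseudo-true value. Rescale so that $\sigma_0^2=1$, and assume $d\ne0$. The columns of $\widetilde X$ lie in $\mathcal K$ almost surely, so (1) becomes

$$\widetilde u=C(v+\iota a)+d\xi,\qquad\xi=B\chi+\widetilde\chi,\qquad\chi,\widetilde\chi\in\mathcal K,\tag{10}$$

where $\chi=\widetilde X\beta_0$ and $\widetilde\chi=\widetilde Xb/d$. The vector $v$ is uncorrelated with $(a,\xi)$, and $\alpha=TE(a^2)$. Every admissible $\Omega$ has the form $\nu_1Q+\nu_2P$ with $\nu_2\ge\nu_1>0$.

Lemmas D.1 and D.2 treat values of $\delta_0$ away from one, and Lemma D.3 treats the rest. Together they complete the proof.

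**Lemma D.1.** Suppose $1-\delta_0>2000\Lambda/T$. Set $\ell=1/(1-\delta_0)$ and $\tau=T\varepsilon/36$. Then every $\xi$ of the form (10) satisfies $|\iota'\xi|\le3\tau\sqrt\ell\,\|Q\xi\|$.

**Proof.** The first step is to show $|\mathcal B(\delta_0)|\le\tau$. We may assume $\delta_0$ is not in the list. Write $\delta_0=\tanh(x/2)$, so that $0\le x\le W\le nh$. The node $r_j$ contributes $\phi(|x-jh|)$ to $-\ln|\mathcal B(\delta_0)|$, where

$$\phi(y)=\ln\coth(y/2)=2\sum_{k\ \mathrm{odd}}e^{-ky}/k.$$

The series shows that $\sum_{i\ge1}\phi(y+ih)\le\phi(y)/h$. The extra copies of the two end nodes therefore contribute at least as much as all of the missing terms with $j<0$ or $j>n$.

Summing two geometric series and using the inequality of arithmetic and geometric means gives $\sum_{j\in\mathbb Z}e^{-k|x-jh|}\ge1/\sinh(kh/2)$. Also, $1/\sinh y\ge1/y-\min(y,1/y)$ for $y>0$. Hence

$$-\ln|\mathcal B(\delta_0)|\ge\sum_{k\ \mathrm{odd}}\frac2{k\sinh(kh/2)}\ge\frac{\pi^2}{2h}-\int_0^\infty\min\left(h,\frac4{y^2h}\right)dy=\lambda+4.$$

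This proves $|\mathcal B(\delta_0)|\le\tau$.

Next, direct summation shows that $(B\chi)(\zeta)=[\chi(\zeta)-\chi(\delta_0)]/(\zeta-\delta_0)$. Set $R(\zeta)=\chi(\zeta)+(\zeta-\delta_0)\widetilde\chi(\zeta)$. Then

$$\xi(\zeta)=\frac{R(\zeta)-R(\delta_0)}{\zeta-\delta_0},$$

$R(1)=0$, and $R/\mathcal B$ is a polynomial.

Let $\mathsf m$ be the probability measure on the unit circle with density $(1-\delta_0^2)|\zeta-\delta_0|^{-2}$ relative to the uniform distribution. By the Poisson formula, integrating a polynomial against $\mathsf m$ evaluates it at $\delta_0$. Parseval's identity then gives

$$(1-\delta_0^2)\|\xi\|^2=\int|R-R(\delta_0)|^2d\mathsf m=\int|R|^2d\mathsf m-R(\delta_0)^2.$$

Because $|\mathcal B|=1$ on the circle,

$$R(\delta_0)^2=\mathcal B(\delta_0)^2\left|\int(R/\mathcal B)\,d\mathsf m\right|^2\le\tau^2\int|R|^2d\mathsf m.$$

Thus $R(\delta_0)^2\le\tau^2(1-\tau^2)^{-1}(2/\ell)\|\xi\|^2$. Since $\iota'\xi=\xi(1)=-\ell R(\delta_0)$, we obtain $|\iota'\xi|\le2\tau\sqrt\ell\,\|\xi\|$. In particular, $\|P\xi\|\le\|\xi\|/18$, so $\|\xi\|\le\frac32\|Q\xi\|$. ∎

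**Lemma D.2.** If $1-\delta_0>2000\Lambda/T$, then $|d|\le\varepsilon$ at every pseudo-true value.

**Proof.** Here $1\le\ell<T/(2000\Lambda)$. Define

$$G=E\|Q(B\iota a+\xi)\|^2,\qquad H=\|QB\|_F^2+G,$$

$$n_0=\frac{\iota'B\iota}T,\qquad\varrho=\frac{E(a\,\iota'\xi)}{1+\alpha},\qquad n_1=n_0+\varrho.$$

Since $\mathrm{tr}(QB)=-n_0$, we have $E\|Q\widetilde u\|^2=T-1-2n_0d+Hd^2$. Replace $u(\gamma)$ by $\widetilde u$ in $J$, and minimize over all positive $\nu_1$ and $\nu_2$. The inequality $J\le J^\circ$ then implies

$$\left(1+\frac{Hd^2-2n_0d}{T-1}\right)^{T-1}E\|P\widetilde u\|^2\le1+\alpha.\tag{11}$$

Now $E\|Pu^\circ\|^2=1+\alpha$ and $E(u^{\circ\prime}P\widetilde u)=(1+\alpha)(1+dn_1)$. Also, $E\|P\widetilde u\|^2\ge\|C'\iota\|^2/T$, and the last element of $C'\iota$ is one. With the Cauchy–Schwarz inequality, these facts give

$$E\|P\widetilde u\|^2\ge\max\left\{(1+\alpha)(1+dn_1)^2,\;1/T\right\}.\tag{12}$$

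Some bounds on the coefficients are needed. We have

$$\|B\|_F^2\ge\sum_{k\ge0}(T-1-k)\delta_0^{2k}\ge(T-1)\ell/2-\ell^2$$

and $\|PB\|_F^2\le\ell^2$. Hence $H\ge\|QB\|_F^2\ge T\ell/4\ge4\ell^2$. Moreover, $(E\|Q\xi\|^2)^{1/2}\le\sqrt G+\ell\sqrt\alpha$. Lemma D.1 therefore yields

$$|\varrho|\le3\tau\sqrt{\frac\ell T}\left(\sqrt{\frac G{1+\alpha}}+\ell\right)\le\frac92\,\tau\sqrt{\frac{\ell H}T}\le\frac{9\tau H}T.\tag{13}$$

Since $0\le n_0\le\ell\le2\sqrt{\ell H/T}$, it follows that

$$\max(n_0^2,n_1^2)\le9\ell H/T\le H/(200\Lambda).\tag{14}$$

First suppose $dn_1\ge-1/2$. For $y\ge-1/2$ we have $(1+y)^{-2}\le1-2y+8y^2$. Bernoulli's inequality, (11), and (12) give

$$1+Hd^2-2n_0d\le1-2n_1d+8n_1^2d^2.$$

By (14), $Hd^2/2\le2|d\varrho|$. By (13), $|d|\le36\tau/T=\varepsilon$.

It remains to rule out $dn_1<-1/2$. In that case set $x=Hd^2/2$. By (14), $x\ge H/(8n_1^2)\ge10\Lambda$ and $2n_0|d|\le4n_0|n_1|d^2\le x$.

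By the third restriction defining $\mathcal K$, the first two elements of $B\iota a+\xi$ are $0$ and $a$. Hence $G\ge\alpha/(2T)$ and $1+\alpha\le2TH$. The first inequality in (13) gives $|n_1|\le2\ell+\sqrt{H/(1+\alpha)}$, so

$$(1+\alpha)n_1^2\le16\ell^2TH+2H\le T^3H.$$

Therefore $1+\alpha\le8T^3x$, and (11) and (12) imply

$$\frac1x\left(1+\frac x{T-1}\right)^{T-1}\le8T^4.$$

The left-hand side increases for $x\ge2$. At $x=10\Lambda\le T-1$ it is at least $2^{10\Lambda}/(10\Lambda)$. Because $T\le e^\Lambda$, we would have $2^{10\Lambda}\le80\Lambda e^{4\Lambda}$. This is false, since $\Lambda\ge\ln T>\ln2000$. ∎

**Lemma D.3.** If $\delta_0\in[0,1]$ and $1-\delta_0\le2000\Lambda/T$, then $|d|\le\varepsilon$ at every pseudo-true value.

**Proof.** The first step shows that $\xi$ is nearly orthogonal to $\iota$ and $B\iota$. Set $\rho=1-\delta_0$ and $U=L(I-L)^{-1}$, so that $(I+\rho U)B=U$. Both $U$ and $U'$ map $\mathcal P_j$ into $\mathcal P_{j+1}$. The matrix $U^q$ is non-negative, with row and column sums at most $\binom{T-1}q$. Hence

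$$\|(\rho U)^q\|\le(\rho T)^q/q!\le(e/8)^q\le\varepsilon^{100}.$$

Let $\Pi$ be the orthogonal projection on $\mathcal P_q$. The vector $(I+\rho U)\xi=U\chi+(I+\rho U)\widetilde\chi$ is orthogonal to $\mathcal P_{2q-1}$. Thus $x'\xi=-\rho(U'x)'\xi$ for $x\in\mathcal P_{2q-1}$. Applying this identity $q$ times, starting from any $x\in\mathcal P_q$, gives $\|\Pi\xi\|\le\varepsilon^{100}\|\xi\|$.

Furthermore, $B=\sum_{j<q}(-\rho)^jU^{j+1}+(-\rho U)^qB$. The vector $w=QB\iota$ therefore satisfies $\|(I-\Pi)w\|\le\varepsilon^{100}T^{3/2}$. It also satisfies $\|w\|\ge1/\sqrt2$, because its first two elements differ by one. Since $3\le T\le1/\varepsilon$, we conclude that, with $\eta=\varepsilon^{90}$,

$$\|P\xi\|\le\eta\|Q\xi\|,\qquad|w'\xi|\le\eta\|w\|\|Q\xi\|.$$

The second step removes $\xi$ from the criterion. Write $\|x\|_\Omega^2=x'\Omega^{-1}x$. Because $QC\iota=dw$ and $\nu_2\ge\nu_1$,

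$$|(C\iota)'\Omega^{-1}\xi|\le\eta\|Q\xi\|\left(\frac{\|QC\iota\|}{\nu_1}+\frac{\|PC\iota\|}{\nu_2}\right)\le\sqrt2\,\eta\,\|\xi\|_\Omega\|C\iota\|_\Omega.$$

Hence $\|C\iota a+d\xi\|_\Omega^2\ge(1-2\eta^2)a^2\|C\iota\|_\Omega^2$. With $V=C\Omega^\circ C'$ and $\Omega_1=\Omega/(1-2\eta^2)$, it follows that

$$T+\ln|V|=J^\circ\ge J\ge\ln|\Omega_1|+T\ln(1-2\eta^2)+\mathrm{tr}(\Omega_1^{-1}V).$$

The eigenvalues $\mu_t$ of $\Omega_1^{-1}V$ therefore satisfy $\sum_t(\mu_t-1-\ln\mu_t)\le4T\eta^2\le\varepsilon^{170}$. This implies $|1-1/\mu_t|\le\varepsilon^{80}$, and so

$$|V_{jt}-(\Omega_1)_{jt}|\le\varepsilon^{80}\sqrt{V_{jj}V_{tt}}.\tag{15}$$

The last step uses only the first three periods. Let $s=E(a^2)$. The first three elements of $Cu^\circ$, whose second-moment matrix is $V$, are

$$v_1+a,\qquad v_2+dv_1+(1+d)a,\qquad v_3+dv_2+d\delta_0v_1+(1+d+d\delta_0)a.$$

Thus

$$\begin{aligned}\Delta_1&=V_{22}-V_{11}=2ds+d^2(1+s),\\\Delta_2&=V_{13}-V_{12}=d(\delta_0-1+\delta_0s),\\\Delta_3&=V_{23}-V_{12}=d^2\delta_0+d(1+d)(1+\delta_0)s.\end{aligned}$$

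Expanding verifies the identities

$$d^2s=2\Delta_3-d\Delta_2-(1+\delta_0)\Delta_1,\qquad d^3(1+s)=d\Delta_1-2d^2s.$$

They give $|d|^3(1+s)\le8(1+|d|)\max_j|\Delta_j|$.

The corresponding three differences vanish for $\Omega_1$. Also, $V_{tt}\le4(1+s)(1+|d|)^2$ for $t\le3$. By (15), $|\Delta_j|\le8\varepsilon^{80}(1+s)(1+|d|)^2$. Consequently,

$$\left(\frac{|d|}{1+|d|}\right)^3\le64\,\varepsilon^{80},$$

which implies $|d|\le\varepsilon$. ∎

## Appendix E: Proof of Theorems 4 and 5

**Proof of Theorem 4.** The space $\mathcal S^\perp$ has dimension $KT-M$. For some $k$, the $k$th columns of its elements therefore span a space of dimension at least $T-M/K$. The null space of $B$ is one-dimensional, so the image $\mathcal V$ of that space under $B$ has dimension $n\ge T-1-M/K>0$.

Let $w=B\chi$ be an extreme point of $\mathcal V\cap[-1,1]^T$, where $\chi$ is the $k$th column of some $\Xi\perp\mathcal S$. At least $n$ elements of $w$ equal $\pm1$. Otherwise, a nonzero vector in $\mathcal V$ would vanish at all such elements, and a small multiple of it could be both added to and subtracted from $w$. Hence $\|w\|_1\ge n$ and $\|w\|^2\le\|w\|_1$, so that $\|w\|_1/\|w\|\ge\sqrt n$.

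One of the two vectors $\omega=\frac34\iota\pm\frac14\mathrm{sign}(w)$ satisfies $|\omega'w|\ge\|w\|_1/4$. Choose it, and set $\Sigma_0=\mathrm{diag}(1/\omega_1,\ldots,1/\omega_T)$, whose diagonal elements lie in $[1,2]$. Lemma B.1(a), with $\ell=1/(1-\delta_0)$, gives a bias of at least $\sqrt{n(1-\delta_0)}/(560T)$. ∎

**Proof of Theorem 5.** Set $n=4m$, $r=1-1/n$, and $\vartheta_j=\pi j/n$ for $j=m+1,\ldots,3m$. For each $j$, consider $\delta_0=(2r\cos\vartheta_j,-r^2,0,\ldots,0)'$. The lag polynomial is stable, and

$$\psi_t=r^t\sin((t+1)\vartheta_j)/\sin\vartheta_j.$$

Since $\sin\vartheta_j\ge1/\sqrt2$, we may take $\ell=2n=8m\le T$.

Let $w_j=(B_1-B_2)'\iota$, evaluated at the $j$th value of $\delta_0$. For $1\le t\le T-1$, its $(T-t)$th element is $r^{t-1}\sin(t\vartheta_j)/\sin\vartheta_j$. The vectors $(\sin t\vartheta_j)_{t=1}^{n-1}$ are orthogonal with squared norm $n/2$, and $r^{t-1}\ge1/e$ for $t\le n-1$. The Gram matrix of the $2m$ vectors $w_j$ therefore has smallest eigenvalue at least $2m/e^2$.

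By Lemma C.1, there are a $j$ and a column $\chi$ of some $\Xi\perp\mathcal S$, with $\|\Xi\|_F=1$, such that $|w_j'\chi|\ge\sqrt m/e$. For this $j$, at least one of $|\iota'B_1\chi|$ and $|\iota'B_2\chi|$ is at least $\sqrt m/(2e)$, while $\|B_1\chi\|\le\ell$. Lemma B.1(a), with $\Sigma_0=I$, gives a bias of at least

$$\frac{\sqrt m}{280\,e\,T(8m)^{3/2}}\ge\frac1{20000\,mT}.\qquad∎$$
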